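\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\dld{\mbox{$\cal DLFD$}}
\def\id{\mathit{Id}}
\def\dls{\sqsubseteq}
\def\mf{\models_{\rm fin}}
\def\cn#1{\mathrm{#1}}
\def\Shape{\mathsf{Shape}}
\def\Table{\mathsf{Table}}
\def\Class{\mathsf{Class}}
\def\istart{\mathit{start}}
\def\istop{\mathit{stop}}

\begin{document}
\pagestyle{plain}

\title{Decidability Boundaries for Finite Model\\ Reasoning in \dld}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We classify finite logical implication for the fragments of \dld\ that
have all Boolean concept constraints and unary keys, and in which the
other path functional dependencies (PFDs) are restricted in one of the
following ways. If they are restricted by shape, the problem is
EXPTIME-complete or undecidable. If they are unary functional
dependencies along a fixed graph, stated on one concept or on arbitrary
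concepts, it is EXPTIME-complete, coNEXPTIME-complete or undecidable.
In each case a syntactic test tells which.
\end{abstract}

Toman and Weddell \cite{TW14} proved that finite logical implication in
\dld\ is undecidable, although the unrestricted problem is
EXPTIME-complete \cite{TW01,TW05b}. Databases are finite, so one wants to
know how much of the logic can be kept. We keep inclusions between
concepts and unary keys, and give the exact answer for three ways of
restricting the other PFDs of a terminology. The constraint whose
implication is in question is always arbitrary.

\begin{enumerate}\itemsep=2pt
\item \emph{PFDs are restricted by shape} (Theorem~\ref{t:shape}). There
is a largest decidable fragment, and it is EXPTIME-complete. It contains
path keys of every arity and all functional dependencies (FDs) with two
or more features on the left. Any one shape outside it causes
undecidability. The unary FDs used in \cite{TW14} are one of two causes;
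the shape $f,g\to h.i$ is an example of the other.
\item \emph{A fixed set of unary FDs holds on one concept}, as on a
relational table (Theorem~\ref{t:table}). There are exactly three
complexities. The FD $\mathit{zip}\to\mathit{state}$ gives an
EXPTIME-complete problem. Adding $\mathit{city}\to\mathit{state}$ makes
it coNEXPTIME-complete. Adding also $\mathit{zip}\to\mathit{zone}$ and
$\mathit{route}\to\mathit{zone}$ makes it undecidable.
\item \emph{Unary FDs follow a fixed graph but may be stated on arbitrary
concepts}, as in \cite{TW14} (Theorem~\ref{t:class}). The same three
complexities occur, with different boundaries.
\end{enumerate}

The closest positive result is due to Kourtis and Pratt-Hartmann
\cite{KP17}. They place finite satisfiability in EXPTIME for path keys of
arity at most two, over a richer logic, the guarded two-variable fragment
with counting. Without Boolean constraints, finite implication for FDs
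and unary inclusion dependencies is tractable \cite{CKV90}. Over
unrestricted models, unary FDs are known to cause undecidability in the
presence of inverses \cite{CDL01,TW05a}, and sufficient conditions for
decidability are given in \cite{CDL01,TW08,AFPS17}. Our condition on
shapes strengthens the boundary condition of \cite{TW08}.

\section{Preliminaries}\label{s:def}

\begin{definition}[\dld]
An interpretation has a nonempty domain, and interprets primitive
concepts as subsets and features as total functions. A \emph{path} is a
word over the features, $\id$ is the empty path, and $x.p$ is the object
reached from $x$ along $p$. Objects $x,y$ \emph{agree} on $p$ if
$x.p=y.p$. Concepts are built from primitive concepts by Boolean
operations and $\forall f.D=\{x: x.f\in D\}$.

A \emph{simple constraint} $D\dls E$ is an inclusion between concepts. A
\emph{PFD}
\[ D\dls E:p_1,\ldots,p_k\to q \qquad (k\ge1) \]
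states that any $x\in D$ and $y\in E$ that agree on all $p_i$ agree on
$q$. A \emph{terminology} $\cal T$ is a finite set of constraints of these
two kinds. We write ${\cal T}\mf{\cal C}$ if the constraint $\cal C$ holds
in every finite model of $\cal T$.
\end{definition}

We omit ``$D\dls$'' from a PFD when $D=E$. For distinct features $f,g$, a
PFD with paths $f\to g$ is a \emph{unary FD}, and $D:f\leftrightarrow g$
stands for both directions. A PFD with paths $f\to\id$ is a \emph{unary
key}. Simple constraints and unary keys are called \emph{basic}.

\begin{definition}[Shapes]
The paths of a PFD span a prefix tree whose edges carry features. Two
PFDs have the same \emph{shape} if they differ only in their concepts and
in the labelling of this tree, sibling edges always having distinct
labels. For a finite set $S$ of shapes, $\Shape(S)$ is the problem
${\cal T}\mf{\cal C}$ for terminologies made of basic constraints and PFDs
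with shapes in $S$.

The \emph{stem} $w$ of a PFD is the longest common prefix of
$p_1,\ldots,p_k$. The PFD, and its shape, are \emph{safe} if
\begin{enumerate}
\item some $p_i$ is a prefix of $q$ (the PFD is \emph{trivial}), or
\item $q$ is a prefix of $w$, or
\item $q=v.c$ for a feature $c$, where $w$ is a prefix of $v$ and $v$ is a
prefix of some $p_i$.
\end{enumerate}
\end{definition}

\begin{definition}[Graphs of FDs]
Let $G$ be a finite directed graph without loops whose vertices are
features, and let $R$ be a primitive concept. $\Table(G)$ is the problem
${\cal T}\mf{\cal C}$ for terminologies made of basic constraints and the
FDs $R:f\to g$ for \emph{all} arcs $(f,g)$ of $G$. $\Class(G)$ is the
problem for terminologies made of basic constraints and \emph{any} FDs
$D\dls E:f\to g$ with $(f,g)$ an arc of $G$.

Write $f\le g$ if $g$ is reachable from $f$ in zero or more steps. A
\emph{merge} is a pair of incomparable features with a common upper
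bound. A \emph{relay} consists of features $h_e,g_e,k_e$ $(e=0,1)$,
possibly with $k_0=k_1$, such that for $e=0,1$ and $\bar e=1-e$,
\[ k_e\le h_0,\quad k_e\le h_1,\quad g_e\le h_e,\quad
   g_e\not\le h_{\bar e},\quad k_e\not\le g_e . \]
Two features are \emph{adjacent} if an arc joins them in either
direction. A \emph{cycle} of $G$ is a cycle of at least three vertices in
the adjacency graph. A \emph{facing path} is a simple path
$f_0,\ldots,f_m$ in that graph such that $m\ge3$ and both $(f_0,f_1)$ and
$(f_m,f_{m-1})$ are arcs.
\end{definition}

A \emph{knowledge base} adds assertions $D(a)$, $a.f=b$ and $a\ne b$ about
named objects to a terminology. The failure of a constraint can be stated
by polynomially many assertions. It therefore suffices to prove upper
bounds for finite satisfiability of knowledge bases.

For knowledge bases with only basic constraints, this problem is in
EXPTIME. Indeed, after choosing which names are equal, they translate
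directly into the guarded two-variable fragment with counting and a
database, whose finite satisfiability problem is in EXPTIME \cite{KP17};
see also \cite{LST05}. Implication is EXPTIME-hard for simple constraints
alone \cite{TW01,TW05b}. For these, a countermodel can be made finite by
keeping one object of each type. Hence all the problems defined above are
EXPTIME-hard.

\paragraph{Images and reversal.}
Constraints \emph{express} a condition if a finite interpretation meets
the condition exactly when the fresh symbols can be interpreted so as to
satisfy the constraints. Write $f[D]=\{x.f:x\in D\}$, and likewise $p[D]$
for a path $p$. The counting argument of \cite{TW14} expresses $E=f[D]$
with a fresh concept $N$ and a fresh feature $s$:
\[ D\dls\forall f.E,\quad E\dls\forall s.N,\quad N\dls D,\quad
   E:s\to\id,\quad N:f\to\id . \]
These give $f[D]\subseteq E$ and $|E|\le|N|=|f[N]|\le|f[D]|$. Conversely,
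let $s$ choose an $f$-preimage in $D$ for each object of $E$, and put
$N=s[E]$.

Next, suppose that $D:f\to g$ holds. Then $D:g\to f$ is expressed by
\[ N\dls D,\qquad f[D]\dls f[N],\qquad N:g\to\id . \]
For if $x,y\in D$ agree on $g$, choose $x',y'\in N$ with $x'.f=x.f$ and
$y'.f=y.f$. These agree on $g$, so they are equal, and $x.f=y.f$.
Conversely, let $N$ contain one object of $D$ for each $f$-value. This
proves the following.

\begin{lemma}\label{l:rev}
Over finite interpretations, basic constraints express images $p[D]$. In
the presence of $D:f\to g$ they also express its reversal $D:g\to f$.
\end{lemma}

We use images freely from now on. A constraint $D\dls E:f\to q$ is
equivalent to $D':f\to q$ with
$D'=(D\sqcup E)\sqcap\forall f.(f[D]\sqcap f[E])$. By naming subconcepts we
may therefore assume a \emph{normal form}: unary keys and unary FDs
mention a single concept, and only primitive concepts occur in PFDs, in
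assertions and under $\forall f$.

The \emph{blocks} of a feature are the classes of objects that agree on
it. When only the blocks matter, we specify a feature by a partition and
let it send each block to one of its members. Suppose some vertices of
$G$ have been interpreted so that, among them, $f\le g$ implies that the
partition of $f$ refines that of $g$. Give each other vertex $g$ the
finest partition that is refined by those of all the given $f\le g$. Then
all FDs of $G$ hold on the whole domain. We call this \emph{completing}
the interpretation.

\section{Undecidability}\label{s:undec}

We give three constructions. The first reduces from the periodic tiling
problem: given tile types and horizontal and vertical compatibility
relations $H$ and $V$, can some torus $\mathbb{Z}_m^2$ be tiled? This is
undecidable \cite{GK72}.

The other two reduce from counter machines. A \emph{machine} is a finite
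directed graph of \emph{instructions}. Each instruction $\iota$ has an
update $u_\iota\in\{-1,0,1\}^2$ with at most one nonzero entry, and a set
$Z_\iota\subseteq\{1,2\}$ of counters to be tested. There are distinct
instructions $\istart$, with no incoming arc, and $\istop$, with no
outgoing arc. Both have update zero and test both counters. A \emph{run}
is a walk $\iota_0,\ldots,\iota_n$ from $\istart$ to $\istop$ such that
the values $v_0=(0,0)$, $v_{j+1}=v_j+u_{\iota_j}$ are nonnegative and
$v_j(c)=0$ whenever $c\in Z_{\iota_j}$. The existence of a run is
undecidable \cite{Min67}. By subdividing each arc with an idle
instruction, we may assume that instructions have a parity, that every
arc changes it, and that $\istart$ is even.

\paragraph{Cycles.}
The torus in \cite{TW14} comes from FDs around a cycle of four features.
We build one from FDs on three features $a,b,c$. Take a concept $R_\pi$
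for each permutation $\pi=(\pi_1,\pi_2,\pi_3)$ of $1,2,3$. Let $R$ be
their union, and $R_{ji}$ the union of those with $\pi_j=i$.
\begin{enumerate}\itemsep=1pt
\item Require $f[R]\dls f[R_\pi]$ for all $\pi$ and $f\in\{a,b,c\}$.
\item For $i=1,2,3$ require
\[ R_{1i}:a\leftrightarrow b,\qquad R_{2i}:b\leftrightarrow c,\qquad
   R_{3i}:c\leftrightarrow a . \]
\item Give each object exactly one tile type. Writing $t,t'$ for the
types of $x.a,x.b$, require by simple constraints that $(t,t')\in H$ if
$x\in R_{11}$, that $t=t'$ if $x\in R_{12}$, and that $(t',t)\in V$ if
$x\in R_{13}$.
\end{enumerate}
Consider a finite model with $R$ nonempty. The objects of $R_{1i}$,
$R_{2i}$ and $R_{3i}$ define bijections $\alpha_i:a[R]\to b[R]$,
$\beta_i:b[R]\to c[R]$ and $\gamma_i:c[R]\to a[R]$. Composing from left
to right, step~1 gives $\alpha_i\beta_j\gamma_l=1$ for every permutation
$(i,j,l)$. Comparing $(i,j,l)$ with $(l,j,i)$, we obtain
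\[ \tau_{il}:=\alpha_i\alpha_l^{-1}=\gamma_l^{-1}\gamma_i
   \qquad(i\ne l). \]
The first expression gives $\tau_{12}\tau_{23}=\tau_{13}$, and the second
gives $\tau_{23}\tau_{12}=\tau_{13}$. So $\tau_{12}$ and $\tau_{23}$ are
commuting permutations of a finite nonempty set. By step~3 they respect
$H$ and $V$, respectively, and hence yield a tiled torus.

Conversely, let $\Gamma=\mathbb{Z}_m^2$ be tiled. Put $e_1=(1,0)$,
$e_2=(0,0)$ and $e_3=(0,-1)$. For each $u\in\Gamma$ and each $\pi$, add to
$\Gamma$ an object of $R_\pi$ whose values of $a,b,c$ are $u$,
$u+e_{\pi_1}$ and $u+e_{\pi_1}+e_{\pi_2}$. Unspecified values and tile
types are arbitrary. All the constraints hold.

Now let $f_0,\ldots,f_{r-1}$ be a cycle of $G$, and put
$(a,b,c)=(f_0,f_1,f_2)$. Add $R:f_j\leftrightarrow f_{j+1}$ for
$2\le j\le r-2$, and replace $c\leftrightarrow a$ in step~2 by
$f_{r-1}\leftrightarrow a$. The new constraints imply the old ones, and
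they hold in the model above if all $f_j$ with $j\ge2$ are interpreted as
$c$. By Lemma~\ref{l:rev}, each $\leftrightarrow$ needs an arc in one
direction only. Posing $R\dls\bot$ gives the following.

\begin{lemma}\label{l:cycle}
If $G$ has a cycle, then $\Class(G)$ is undecidable.
\end{lemma}

\paragraph{Relays and facing paths.}
The next construction passes counter values alternately through the
blocks of two features $h_0$ and $h_1$. This idea is from
Pratt-Hartmann's undecidability proof for counting with two equivalence
relations \cite{PH15}.

A configuration consists of a \emph{head} and one \emph{token} for each
unit of each counter. Heads belong to pairwise disjoint concepts
$\cn{Hd}_\iota$, and $\cn{Hd}^e$ is their union over the instructions of
parity $e$. Tokens of parity $e$ for counter $c$ form a concept $T^e_c$,
which has subconcepts $\cn{Old}^e_c$ and $\cn{New}^e_c$. All these are
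subconcepts of $R$. For $d,e\in\{0,1\}$ and $c\in\{1,2\}$ we impose the
following basic constraints.
\begin{enumerate}\itemsep=1pt
\item Require $\cn{Hd}^e:h_d\to\id$. For $\iota\ne\istop$ of parity $e$,
require $h_e[\cn{Hd}_\iota]\dls\bigsqcup h_e[\cn{Hd}_{\iota'}]$, where
$\iota'$ ranges over the successors of $\iota$.
\item Make $g_e$ a key on each of $T^e_c\sqcap\neg\cn{Old}^e_c$ and
$T^{\bar e}_c\sqcap\neg\cn{New}^{\bar e}_c$, and make their $g_e$-images
equal.
\item Make $h_e$ a key on each of $\cn{Old}^e_c$ and
$\cn{New}^{\bar e}_c$. Make their $h_e$-images equal to the union of the
$h_e[\cn{Hd}_\iota]$ over the $\iota$ of parity $e$ with $u_\iota(c)=-1$
and with $u_\iota(c)=1$, respectively.
\item For $\iota$ of parity $e$ with $c\in Z_\iota$, require
$h_e[\cn{Hd}_\iota]\sqcap h_e[T^e_c]\dls\bot$.
\end{enumerate}
Consider a finite model with an object $x_0\in\cn{Hd}_{\istart}$, and
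assume also:
\begin{quote}
$(*)$ $R:g_e\to h_e$ holds for $e=0,1$. A head and a token of the same
parity agree on $h_0$ if and only if they agree on $h_1$.
\end{quote}
By step~1, a head $x\in\cn{Hd}_\iota$ of parity $e$ with $\iota\ne\istop$
has a unique \emph{successor} $x'\in\cn{Hd}^{\bar e}$ in its $h_e$-block,
and the instruction of $x'$ is a successor of $\iota$. The map
$x\mapsto x'$ is injective and omits $x_0$. The chain of successors from
$x_0$ therefore ends, and it can only end at $\istop$.

For $x\in\cn{Hd}^e$, let $v_x(c)$ count the objects of $T^e_c$ in the
$h_0$-block of $x$. By $(*)$ we may equally use its $h_1$-block. Step~2
gives a bijection between the two concepts named there, and this
bijection preserves $h_e$ by $(*)$. Counting inside the common
$h_e$-block of $x$ and $x'$, step~3 gives $v_{x'}=v_x+u_\iota$. Step~4
enforces the tests, so the chain is a run.

Conversely, a run has the following \emph{standard model}, whose domain is
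$R$. Level $j$, for $0\le j\le n$, has one head in $\cn{Hd}_{\iota_j}$ and
tokens $t_{j,c,l}\in T^{j\bmod2}_c$ for $1\le l\le v_j(c)$. Levels $0$ and
$n$ have no tokens. A token is old if $l>v_{j+1}(c)$ and new if
$l>v_{j-1}(c)$. For $j\equiv e\pmod 2$, levels $j$ and $j+1$ together form
an $h_e$-block, and each pair $\{t_{j,c,l},t_{j+1,c,l}\}$ forms a
$g_e$-block. A level left over is an $h_e$-block, and an object left over
is a $g_e$-block. Steps 1--4 hold. It remains to enforce $(*)$ with the
available FDs in a way that this model permits.

Suppose first that $G$ has a facing path $f_0,\ldots,f_m$. Put
$(g_0,h_0,h_1,g_1)=(f_0,f_1,f_{m-1},f_m)$. In $\Class(G)$ we can state
$R:g_e\to h_e$ and, by Lemma~\ref{l:rev},
\[ \cn{Hd}^e\sqcup T^e_1\sqcup T^e_2:f_i\leftrightarrow f_{i+1}
   \qquad(1\le i\le m-2). \]
These imply $(*)$. They hold in the standard model if the levels are the
blocks of $f_2,\ldots,f_{m-2}$.

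Suppose next that $G$ has a relay. In $\Table(G)$, add concepts
$L^e\dls R$ with
\[ k_0[T^e_c]\dls k_0[L^e],\qquad k_1[L^e]\dls k_1[\cn{Hd}^e]. \]
Both $k_0$ and $k_1$ determine $h_0$ and $h_1$ on $R$. So each token agrees
on both $h_0$ and $h_1$ with some head of its parity. By step~1 it agrees
on neither with any other such head, and $(*)$ follows.

To adapt the standard model, note that if $k_e\not\le g_{\bar e}$, then
$k_e$ can also serve as $k_{\bar e}$. We may thus choose the relay so that
one of two cases holds.
\begin{itemize}
\item $k_0=k_1$. Let the levels be the blocks of this feature, and put
$L^e=\cn{Hd}^e$.
\item $k_0\le g_1$ and $k_1\le g_0$. For each token $t$ of parity $e$, add
an object $t'\in L^e$ to its level. The $k_0$-blocks are the pairs
$\{t,t'\}$. The $k_1$-blocks consist of a head and all $t'$ of its level.
In both partitions the other objects are singletons. Replace the
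partition of $g_e$ by its join with that of $k_{\bar e}$. This does not
change which tokens agree on $g_e$.
\end{itemize}
In each case the partitions respect the inequalities that define the
relay and the case. No other inequality holds between these features,
since any other would imply $g_e\le h_{\bar e}$ or $k_e\le g_e$ for some
$e$. So the interpretation can be completed. Posing
$\cn{Hd}_{\istart}\dls\bot$ gives the following.

\begin{lemma}\label{l:relay}
If $G$ has a facing path, then $\Class(G)$ is undecidable. If $G$ has a
relay, then $\Table(G)$ is undecidable.
\end{lemma}

\paragraph{Unsafe shapes.}
Fix an unsafe shape, with stem $w$. It is nontrivial, and $q$ is not a
prefix of $w$. Let $v$ be $q$ without its last feature. Either $w$ is not
a prefix of $v$, or $v$ is not a prefix of any $p_i$.

In the first case, $w$ and $q$ share a prefix $u$ and then take different
edges. Label these two edges $f$ and $g$. Label all other edges with
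distinct fresh features, and make each of those a key on $\top$. In a
finite model the fresh features are permutations, so the PFD
$(\forall u.D):p_1,\ldots,p_k\to q$ is equivalent to $D:f\to g$. Thus the
shape expresses every unary FD, and Lemma~\ref{l:cycle} or \cite{TW14}
gives undecidability.

In the second case, let $r=|v|\ge1$. Each $p_i$ follows $v$ for fewer than
$r$ edges and then takes another edge, and the last edge of $q$ has no
sibling. Label the edges that are not on $q$ with distinct \emph{side}
features $a_1,\ldots,a_m$. Label the edges of $v$ with two further
features $s,g$ in all $2^r$ ways, and the last edge of $q$ with each side
feature in turn. State all the resulting PFDs on $\top$.

Write $x\approx y$ if $x$ and $y$ agree on $u.a_i$ for all
$u\in\{s,g\}^*$ and all $i$. This equivalence is preserved by $s$ and $g$.
By the PFDs, two objects that agree on all $u.a_i$ with $|u|<r$ also agree
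on those with $|u|=r$. Applying this to their successors, induction on
$|u|$ shows that they are related by $\approx$. In a finite model, one
such pair will be enough to force a whole computation. Put $a=a_1$ and add
the following basic constraints.
\begin{enumerate}\itemsep=1pt
\item Introduce disjoint concepts $\cn{Hub}$ and $\cn{Mem}$ and a concept
$P\dls\cn{Mem}$, with
\begin{gather*}
\cn{Hub}\dls\forall s.\cn{Hub}\sqcap\forall g.\cn{Hub},\qquad
\cn{Mem}\dls\forall s.\cn{Mem}\sqcap\forall g.P,\\
\cn{Hub}:s\to\id,\quad \cn{Hub}:g\to\id,\quad
\cn{Mem}:s\to\id,\quad P:a\to\id .
\end{gather*}
\item Partition the domain into concepts $I_\iota$, and say that $x$ has
instruction $\iota$ if $x.a\in I_\iota$. Add an arc from $\istop$ to
$\istart$ to the machine. For $x\in\cn{Hub}$, require the instruction of
$x.s$ to be a successor of that of $x$.
\item Introduce concepts $C_1,C_2$, with characteristic functions
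$\chi_1,\chi_2$. For $y\in\cn{Mem}$ with instruction $\iota$, require
$y\notin C_c$ when $c\in Z_\iota$. Require also that
$\chi_c(y.s)-\chi_c(y)$ be $u_\iota(c)$ if $y\in P$, and $0$ otherwise.
\end{enumerate}
The posed constraint is the key
\[ \cn{Hub}\sqcap\forall a.I_{\istart}\ \dls\ \cn{Mem}:
   (u.a_i)_{u\in\{s,g\}^{<r},\ i\le m}\to\id . \]

Suppose it fails in a finite model, with witness $x_0\in\cn{Hub}$. Let
\[ B(x)=\{y\in\cn{Mem}:y\approx x\},\qquad
   X=\{x\in\cn{Hub}:B(x)\ne\emptyset\}. \]
Then $x_0\in X$. Both $s$ and $g$ map $X$ injectively into itself, so both
permute it. Each $x\in X$ is therefore $x'.g$ for some $x'\in X$, and any
$y\in B(x')$ gives $y.g\in B(x)\cap P$. By the key on $P$, the set $B(x)$
contains exactly one object of $P$.

Moreover, $s$ maps $B(x)$ injectively into $B(x.s)$. Since $x$ lies on an
$s$-cycle, this map is a bijection. (A similar monotonicity argument is
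used for lossy counter machines \cite{May03}.) All objects of $B(x)$ have
the instruction $\iota$ of $x$, so step~3 gives
\[ |B(x.s)\cap C_c|=|B(x)\cap C_c|+u_\iota(c) \]
and enforces the tests. The $s$-orbit of $x_0$ returns to $\istart$, so it
passes through $\istop$. Its initial segment up to the first $\istop$ is a
run.

Conversely, take a run whose counter values are at most $N$, where
$N\ge1$. Use the domain $\mathbb{Z}_{n+1}\times\{0,\ldots,N\}$, with the
$(j,0)$ in $\cn{Hub}$ and all other objects in $\cn{Mem}$. Put $(j,l)$ in
$I_{\iota_j}$, and in $C_c$ if $1\le l\le v_j(c)$. Let
$l_j=\max(v_j(c),v_{j+1}(c))$ if $\iota_j$ changes counter $c$, and $l_j=1$
if it changes neither. Let $P$ consist of the $(j,l_j)$, and set
\begin{gather*}
(j,l).s=(j+1,l),\qquad (j,l).a_i=(j,0),\\
(j,0).g=(j,0),\qquad (j,l).g=(j,l_j)\quad(l\ge1).
\end{gather*}
Steps 1--3 hold. Objects that agree on $p_1$ have the same first
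coordinate. They then agree on $q$, which ends in a side feature, so the
PFDs hold. The objects $(0,0)$ and $(0,1)$ violate the posed key. This
completes the second case.

\begin{lemma}\label{l:unsafe}
If $S$ contains an unsafe shape, then $\Shape(S)$ is undecidable.
\end{lemma}

\section{Decidability}\label{s:dec}

In this section, a \emph{reduction} replaces a knowledge base by
exponentially many of polynomial size, one of which is finitely
satisfiable if and only if the original is. A fixed number of reductions
preserves membership in EXPTIME and in NEXPTIME.

\paragraph{Safe PFDs.}
We reduce knowledge bases with safe PFDs to basic ones. As in
\cite{CDL01,TW08}, the PFDs are checked near the named objects only. As in
\cite{PH09,KP17}, finite models without short cycles take the place of
tree models.

Discard the trivial PFDs. In each other PFD write $p_i=w.p_i'$, where $w$
is the stem. If $q=w.q'$, the PFD is equivalent to
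\[ w[D]\dls w[E]:p_1',\ldots,p_k'\to q' . \]
If $q$ is a proper prefix of $w$, it is equivalent to the displayed PFD
with $q'=\id$, together with the unary keys $u[D]\dls u[E]:f\to\id$ for
all prefixes $u.f$ of $w$ with $|u|\ge|q|$. Discard trivial PFDs again and
pass to normal form. Every PFD that is not basic now has two properties:
\begin{itemize}
\item two of its left-hand paths, say $p_1$ and $p_2$, begin with
different features;
\item $q=\id$, or $q=v.c$ with $c$ a feature and $v$ a proper prefix of
some $p_i$.
\end{itemize}

View an interpretation as a directed multigraph with an edge from $x$ to
$x.f$ for each $x$ and $f$. Its \emph{core} $K$ consists of the named
objects, all edges leaving them, and the targets of these edges, together
with the names and primitive concepts of these objects. There are
exponentially many candidate cores, each described by polynomially many
assertions. Say that $x,y\in K$ \emph{meet along} $p$ if, for some prefix
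of $p$, the walks from $x$ and $y$ along that prefix use only edges of $K$
and end at the same object. Call $K$ \emph{good} if, for every PFD that is
not basic, all $x\in D$ and $y\in E$ in $K$ that meet along every $p_i$
also meet along $q$.

The core of a model is good. Indeed, such $x,y$ agree on $q$, which
settles the case $q=\id$. Let $q=v.c$ with $v$ a proper prefix of $p_i$.
Unless $x,y$ already meet along $v$, their walks along $p_i$ continue in
$K$ beyond $v$. Then $x.v$ and $y.v$ are named, so their $c$-edges lie in
$K$, and $x,y$ meet along $q$.

Conversely, let $J$ be a finite model of the basic constraints and the
assertions, and suppose its core $K$ is good. We construct a finite model
of the whole knowledge base. A \emph{cover} of $J$ is an interpretation
with a map to $J$ that preserves and reflects primitive concepts, commutes
with features, and maps the $f$-predecessors of each object bijectively
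onto those of its image. A cover satisfies every basic constraint that $J$
does. Let $\ell$ be twice the total length of the paths in the PFDs.
\begin{enumerate}\itemsep=1pt
\item Take a finite group $\Gamma$ with one generator $\gamma_{x,f}$ for
each edge of $J$, in which no nonempty reduced word of length at most
$\ell+2$ equals $1$. It exists because free groups are residually finite.
Setting $(x,\gamma).f=(x.f,\gamma\gamma_{x,f})$ makes $J\times\Gamma$ a
cover with no undirected cycle of length at most $\ell+2$. Loops and pairs
of parallel edges count as cycles here.
\item Take a disjoint copy $J_z$ of this cover for each $z\in K$, and
choose $z^*\in J_z$ above $z$.
\item For each edge $x.f=z$ of $K$, let $z'=x^*.f$ in $J_x$, and let $x'$
be the $f$-predecessor of $z^*$ in $J_z$ that lies above $x$. Remove these
two edges. Add the \emph{core edge} $x^*.f=z^*$ and the \emph{cross edge}
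$x'.f=z'$. Call $x'$ and $z'$ \emph{ports}.
\end{enumerate}
(We may assume that there is a name, so that $K$ is nonempty.) The result
$J'$ is a cover. The objects $z^*$ and the core edges form a copy $K^*$ of
$K$, so the assertions hold. The ports are distinct from each other and
from the $z^*$, because $J_z$ has no loops or parallel edges.

Delete the core edges and identify all $z^*$ to one vertex $o$. The
resulting graph has no undirected cycle of length at most $\ell$. A cycle
without cross edges would be a cycle of some $J_z$. A cycle with a cross
edge continues from a port, along retained edges of one $J_z$, to $z^*$ or
to another port. Adding at most two removed edges to this segment would
give a cycle of $J_z$ of length at most $\ell+2$.

Now let $x\in D$ and $y\in E$ be distinct objects of $J'$ that agree on
$p_1,\ldots,p_k$. In the graph just described, the images of their $2k$
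walks span a forest. A directed walk in a forest repeats no vertex, so
each image is a simple path.

Suppose $x\notin K^*$, and let $\varepsilon$ be the first edge of the
forest path from $x$ to $y$. One of the walks from $x$ along $p_1,p_2$ does
not begin with $\varepsilon$. The corresponding walk from $y$ has the same
end, so it enters $x$ through $\varepsilon$. Thus $\varepsilon$ is directed
towards $x$, and neither walk from $x$ begins with it. For both $i=1,2$,
the walk from $y$ along $p_i$ therefore reaches $x$ after at least one
step. Its remainder has the same image as the walk from $x$ along $p_i$,
but is shorter. Hence the latter walk uses a core edge, and its image
contains $o$. But in a forest, two paths that leave $x$ by different edges
cannot both contain $o\ne x$.

So $x\in K^*$, and by symmetry $y\in K^*$. Each of their walks consists of
core edges followed by other edges, since its image never returns to $o$.
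The two walks along $p_i$ have the same image, hence the same final part
outside the core. Their initial parts therefore have the same length and
the same end. Thus $x,y$ meet along every $p_i$. As $K$ is good, they agree
on $q$, and $J'$ is the required model.

It therefore suffices to try all good candidate cores and to test each
together with the basic part of the knowledge base.

\begin{lemma}\label{l:safe}
Finite satisfiability of knowledge bases whose PFDs are all safe is in
EXPTIME, with no bound on the arity or the path length of the PFDs.
\end{lemma}

\paragraph{Removing a leaf.}
Consider a knowledge base in normal form, with basic constraints and unary
FDs. Suppose the only FDs that mention $g$ are $D_l:f\to g$ for
$1\le l\le n$, all with the same $f$. Take fresh features
$g',\phi_1,\ldots,\phi_n$, and put $r_0=g'$ and $r_j=f.\phi_j$ for
$j\ge1$. Partition the domain into fresh concepts $Z_0,\ldots,Z_n$. The
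intention is that $x.g=x.r_j$ for $x\in Z_j$.
\begin{enumerate}\itemsep=1pt
\item Replace $\forall g.A$ by $\bigsqcup_j(Z_j\sqcap\forall r_j.A)$.
\item Replace $A:g\to\id$ by the requirements that each $r_j$ be injective
on $A\sqcap Z_j$, which takes one or two unary keys, and that the images
$r_j[A\sqcap Z_j]$ be pairwise disjoint.
\item Replace each assertion $a.g=b$ by $Z_j(a)$ and $a.r_j=b$, trying all
$j$ and naming the intermediate object.
\item Replace $D_l:f\to g$ by $D_l\sqcap Z_0\dls\bot$ and the requirement
that the images $f[D_l\sqcap Z_j]$, $1\le j\le n$, be pairwise disjoint.
\end{enumerate}
A model of a resulting knowledge base gives a model of the original when
$g$ is defined as intended. Conversely, given a model of the original, put
$g'=g$. Let $z.\phi_j$ be the common $g$-value of the objects of $D_j$
with $f$-value $z$, or anything if there are none. Put $x$ in $Z_j$ for
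the least $j\ge1$ with $x.g=x.r_j$, and in $Z_0$ if there is no such $j$.
This satisfies all the new constraints.

\begin{lemma}\label{l:leaf}
If all FDs that mention $g$ have the paths $f\to g$ for one feature $f$,
then a reduction removes them and leaves the other FDs unchanged.
\end{lemma}

\paragraph{Tables without relays.}
Fix a graph $G$ with no relay. We decide finite satisfiability of the
knowledge bases for $\Table(G)$ by describing how many blocks of each kind
a model can have. The description uses existential Presburger arithmetic
with a star operator, where $\varphi^*$ defines the finite sums of vectors
that satisfy $\varphi$. For any fixed bound on the nesting depth of stars,
satisfiability in this logic is in NP \cite{HZ19}.

We may assume $R=\top$. To see this, take a fresh copy $f'$ of each vertex
$f$. Replace the FDs by $\top:f'\to g'$ for the arcs $(f,g)$, together
with $\top:f'\to f$ and $R:f\to f'$ for the vertices. These imply the
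original FDs. Conversely, they hold if the blocks of $f'$ are those of $f$
restricted to $R$, and singletons outside $R$. Now express each
$R:f\to f'$ by Lemma~\ref{l:rev}, and remove each $\top:f'\to f$ by
Lemma~\ref{l:leaf}.

Put the knowledge base in normal form. Replace each name $a$ by a
primitive concept $O_a$ that is to have exactly one object, so that
assertions become simple constraints. Add all other features of the
knowledge base to $G$ as isolated vertices, which creates no relay.

Let ${\downarrow}f=\{g:g\le f\}$. Let $\cal L$ consist of $\emptyset$ and
all intersections of one or more sets ${\downarrow}f$, ordered by
inclusion. Its size is polynomial, and the length of its chains is bounded
by a constant that depends only on the fixed graph. The absence of relays
is used once, to prove:
\begin{quote}
$(**)$ For $X,Y\in{\cal L}$, the set $X\cap Y$ is comparable with all
members of $\cal L$ below $X$, or with all members of $\cal L$ below $Y$.
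\end{quote}
Suppose instead that $X'\subseteq X$ and $Y'\subseteq Y$ are members of
$\cal L$ incomparable with $X\cap Y$. Choose
\[ g_0\in X'\setminus Y,\quad g_1\in Y'\setminus X,\quad
   k_0\in(X\cap Y)\setminus X',\quad k_1\in(X\cap Y)\setminus Y' . \]
By the definition of $\cal L$, there are $h_0,h_1$ with
$X\subseteq{\downarrow}h_0$, $g_1\not\le h_0$, $Y\subseteq{\downarrow}h_1$
and $g_0\not\le h_1$. Since $X'$ and $Y'$ are downward closed,
$k_e\not\le g_e$. These features form a relay, a contradiction.

A \emph{label} assigns a number in $\{0,1,2\}$ to each concept $A$,
$\forall f.A$ and $\neg\forall f.A$, where $A$ and $f$ range over the
primitive concepts and features of the knowledge base. Labels are added
coordinatewise, with sums truncated at $2$. Let
${\cal L}'\subseteq{\cal L}$ be nonempty and closed under intersection. A
\emph{diagram} on ${\cal L}'$ consists of finite sets $\Delta_X$ of
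labelled elements, for $X\in{\cal L}'$, and commuting maps
$\Delta_X\to\Delta_Y$ for $X\subsetneq Y$. Under each map, the label of an
element must be the sum of the labels of its preimages. The
\emph{spectrum} of the diagram is the vector whose entry $\sigma(X,\mu)$
counts the elements of $\Delta_X$ with label $\mu$.

The knowledge base is finitely satisfiable if and only if some diagram on
$\cal L$ meets the following conditions.
\begin{enumerate}\itemsep=1pt
\item $\Delta_\emptyset$ is nonempty. Each of its labels is a consistent
truth assignment, with values $0$ and $1$, that satisfies the simple
constraints. Each $O_a$ is true of exactly one element.
\item For each label $\mu$ in $\Delta_{{\downarrow}f}$ and each $A$,
exactly one of $\mu(\forall f.A)$ and $\mu(\neg\forall f.A)$ is nonzero.
Also $\mu(A)\le1$ if the knowledge base has the key $A:f\to\id$.
\item For each $f$ and each set $Q$ of primitive concepts, the elements of
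$\Delta_{{\downarrow}f}$ with $\{A:\mu(\forall f.A)>0\}=Q$ are at most as
many as those of $\Delta_\emptyset$ with $\{A:\mu(A)>0\}=Q$.
\end{enumerate}
Given a model, let $\Delta_\emptyset$ consist of the singletons of its
objects. For $X\ne\emptyset$, let $\Delta_X$ consist of the classes of
objects that agree on all $f$ with $X\subseteq{\downarrow}f$. Label each
class by counting its objects, and map classes by inclusion. By the FDs,
$\Delta_{{\downarrow}f}$ is the set of $f$-blocks, so the conditions hold.
Conversely, given a diagram, take $\Delta_\emptyset$ as the domain and read
the primitive concepts from the labels. Interpret $f$ as the map to
$\Delta_{{\downarrow}f}$, followed by an injection into $\Delta_\emptyset$
that matches the sets $Q$ of condition~3. By conditions 1 and~2, each
object satisfies exactly the concepts that its label makes true, and the
basic constraints hold. The FDs hold because the maps commute.

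Conditions 1--3 are linear constraints on the spectrum. It remains to
define the set of spectra on ${\cal L}'$ by a formula, which we do by
induction on $|{\cal L}'|$. If ${\cal L}'$ has one member, every vector of
natural numbers is a spectrum. Otherwise there are two cases.

Suppose ${\cal L}'$ has a greatest member $Y$, and let $X_0$ be its least
member. A diagram with $|\Delta_Y|=1$ is an arbitrary diagram on
${\cal L}'\setminus\{Y\}$ together with one element, labelled by the sum
of all labels in $\Delta_{X_0}$. The spectra of these diagrams are defined
by the formula for ${\cal L}'\setminus\{Y\}$, conjoined with
$\sum_\mu\sigma(Y,\mu)=1$ and, for each coordinate $B$ of the labels,
\[ \textstyle\sum_\mu\mu(B)\,\sigma(Y,\mu)=
   \min\bigl(2,\ \sum_\mu\mu(B)\,\sigma(X_0,\mu)\bigr). \]
The diagrams on ${\cal L}'$ are exactly the disjoint unions of such
diagrams, so we apply a star.

Suppose ${\cal L}'$ has no greatest member. Choose distinct maximal
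members $X,Y$ for which $C=X\cap Y$ is maximal under inclusion. By $(**)$
we may assume that $C$ is comparable with all members below $X$. Put
\[ {\cal U}=\{Z\in{\cal L}':C\subsetneq Z\subseteq X\},\quad
   {\cal L}_1={\cal L}'\setminus{\cal U},\quad
   {\cal L}_2={\cal U}\cup\{C\}. \]
By the choice of $C$, the only maximal member above a member of $\cal U$
is $X$. So $\cal U$ is upward closed. Both ${\cal L}_1$ and ${\cal L}_2$
are closed under intersection, and they omit $X$ and $Y$, respectively. A
member of ${\cal L}_1$ that lies below a member of $\cal U$ is comparable
with $C$, and hence lies below $C$. It follows that any diagrams on
${\cal L}_1$ and ${\cal L}_2$ whose spectra agree at $C$ combine into a
diagram on ${\cal L}'$: identify the two sets $\Delta_C$ by a bijection
that preserves labels, and define the missing maps by composition through
$\Delta_C$. So we take the conjunction of the two formulas.

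Since $|{\cal L}_1|+|{\cal L}_2|=|{\cal L}'|+1$, the induction has
$O(|{\cal L}|)$ steps, and the formula has exponential size. A star is
introduced only when a greatest member is removed, which shortens the
longest chain. The nesting depth of stars is therefore bounded by a
constant, and \cite{HZ19} gives the following.

\begin{lemma}\label{l:star}
If $G$ has no relay, then finite satisfiability of the knowledge bases for
$\Table(G)$ is in NEXPTIME.
\end{lemma}

\section{Classification}\label{s:class}

For shapes, Lemmas~\ref{l:unsafe} and~\ref{l:safe} already cover all
cases.

\begin{theorem}\label{t:shape}
$\Shape(S)$ is EXPTIME-complete if every shape in $S$ is safe, and
undecidable otherwise. The upper bound holds even when all safe PFDs are
allowed at once.
\end{theorem}

For tables, we must still separate the two decidable cases. Suppose $G$
has no merge, so that any two members of a set ${\downarrow}h$ are
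comparable. Turn $\le$ into a partial order by ordering each class of
mutually reachable features linearly. In the Hasse diagram of this order,
every vertex has at most one incoming arc. The FDs of $G$ are equivalent
to those of the Hasse diagram, together with the reversals of its arcs
inside classes. Express the reversals by Lemma~\ref{l:rev}, and remove the
remaining FDs one leaf at a time by Lemma~\ref{l:leaf}. Only basic
constraints are left, so the problem is in EXPTIME.

Suppose $G$ has a merge $f,g$, with upper bound $h$. Inside an $h$-block,
a key on $h$ acts as a nominal, and we adapt the usual lower bound for
nominals with inverses and counting \cite{Tob00}. The following problem is
NEXPTIME-hard: given tile types with relations $H,V$, and a word
prescribing the first $n$ tiles of the first row, tile the torus
$\Gamma=\mathbb{Z}_{2^n}^2$ \cite{BGG97}. Let $e_0=(0,0)$, $e_1=(1,0)$ and
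$e_2=(0,1)$. The following basic constraints have polynomial size.
\begin{enumerate}\itemsep=1pt
\item Give each object a binary address in $\Gamma$ and one tile type,
respecting the prescribed tiles. Let $O$ hold of the objects with address
$(0,0)$.
\item Introduce $P_0,P_1,P_2\dls R$. Make $f$ and $g$ keys on each $P_i$,
with $f[P_i]=f[P_0]$ and $g[P_i]=g[P_0]$.
\item For $x\in P_i$, require the address of $x.g$ to be that of $x.f$
plus $e_i$. Require the tile types of $x.f$ and $x.g$ to be equal for
$i=0$, related by $H$ for $i=1$, and related by $V$ for $i=2$.
\item Require $P_0\sqcap\forall f.O:h\to\id$.
\end{enumerate}
In a finite model with $P_0$ nonempty, each $P_i$ defines a bijection
$\alpha_i:f[P_0]\to g[P_0]$. Fix an $h$-block that meets $P_0$, and let
$X$ be the set of $f$-values of its objects in $P_0$. Since $f$ and $g$
determine $h$ on $R$, the maps $\alpha_1\alpha_0^{-1}$ and
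$\alpha_2\alpha_0^{-1}$ permute $X$. They shift addresses by $e_1$ and
$e_2$, so all addresses occur equally often in $X$. By step~4 each occurs
exactly once, and $X$ is a tiling. Conversely, given a tiling, take the
domain $R=\Gamma\times\{0,1,2\}$. Put $(u,i)$ in $P_i$, with the address
and tile of $u$. Let $(u,i).f=(u,0)$ and $(u,i).g=(u+e_i,0)$, and let $h$
be constant. The only inequalities between $f,g,h$ are $f\le h$ and
$g\le h$, so this interpretation can be completed. Thus $P_0\dls\bot$ is
finitely implied if and only if there is no tiling.

In a relay, $k_0$ and $g_0$ form a merge. With Lemmas~\ref{l:relay}
and~\ref{l:star} we obtain three exhaustive and exclusive cases.

\begin{theorem}\label{t:table}
For every fixed graph $G$ of unary FDs, $\Table(G)$ is
\begin{enumerate}
\item EXPTIME-complete if $G$ has no merge,
\item coNEXPTIME-complete if $G$ has a merge but no relay, and
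\item undecidable if $G$ has a relay.
\end{enumerate}
\end{theorem}

Finally, consider $\Class(G)$ for a graph with no cycle and no facing
path. Apply Lemma~\ref{l:leaf} as long as some vertex has a single
incident arc and that arc is incoming. In the forest that remains, every
leaf has an arc to its neighbour. A longest path of a component would be
facing if it had three or more edges. So each component is a star, and we
choose a centre in each.

For each vertex $f$ adjacent to a centre $r$, take a fresh feature $m_f$
and add
\[ \top:m_f\to r,\qquad \top:m_f\to f . \]
Replace each $D:r\to f$ by $D:r\to m_f$, and each $D:f\to r$ by
$D:f\to m_f$. The new FDs imply the old ones. Conversely, they hold in any
model of the old ones if the blocks of $m_f$ are the nonempty
intersections of $r$-blocks with $f$-blocks. The replacements are
reversals, so Lemma~\ref{l:rev} expresses them by basic constraints.
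Lemma~\ref{l:leaf} then removes $\top:m_f\to f$.

Only the FDs $\top:m_f\to r$ remain. In their graph no two incomparable
features have a common lower bound, so there is no relay, and
Lemma~\ref{l:star} applies. If no vertex of $G$ has two incoming arcs,
then each centre has at most one neighbour. In that case
Lemma~\ref{l:leaf} removes the remaining FDs too, and the problem is in
EXPTIME. If some vertex has two incoming arcs, these arcs form a graph
$G'$ with a merge, and $\Table(G')$ is a special case of $\Class(G)$.
Lemmas~\ref{l:cycle} and~\ref{l:relay} cover all other graphs.

\begin{theorem}\label{t:class}
For every fixed graph $G$ of unary FDs, $\Class(G)$ is undecidable if $G$
has a cycle or a facing path. Otherwise it is coNEXPTIME-complete if some
vertex has two incoming arcs, and EXPTIME-complete if none has.
\end{theorem}

The proofs give the same three classifications for finite satisfiability
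of knowledge bases, with NEXPTIME in place of coNEXPTIME. The lower bounds
of Theorems~\ref{t:table} and~\ref{t:class} need only posed constraints of
the form $D\dls\bot$. All three theorems assume that unary keys are
available, and we have not classified fixed sets that mix unary FDs with
FDs of higher arity.

\begin{thebibliography}{99}

\bibitem{AFPS17}
A.~Artale, E.~Franconi, R.~Pe\~naloza, and F.~Sportelli.
A decidable very expressive description logic for databases.
In \emph{Proc.\ ISWC}, 2017. Extended version: arXiv:1707.08468.

\bibitem{BGG97}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{CDL01}
D.~Calvanese, G.~De~Giacomo, and M.~Lenzerini.
Identification constraints and functional dependencies in description
logics. In \emph{Proc.\ IJCAI}, 2001.

\bibitem{CKV90}
S.~S. Cosmadakis, P.~C. Kanellakis, and M.~Y. Vardi.
Polynomial-time implication problems for unary inclusion dependencies.
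\emph{J.\ ACM}, 37(1), 1990.

\bibitem{GK72}
Y.~Gurevich and I.~Koryakov.
Remarks on Berger's paper on the domino problem.
\emph{Siberian Mathematical Journal}, 13, 1972.

\bibitem{HZ19}
C.~Haase and G.~Zetzsche.
Presburger arithmetic with stars, rational subsets of graph groups, and
nested zero tests. In \emph{Proc.\ LICS}, 2019.

\bibitem{KP17}
G.~Kourtis and I.~Pratt-Hartmann.
Adding path-functional dependencies to the guarded two-variable fragment
with counting. \emph{Logical Methods in Computer Science}, 13(4), 2017.
arXiv:1611.08738.

\bibitem{LST05}
C.~Lutz, U.~Sattler, and L.~Tendera.
The complexity of finite model reasoning in description logics.
\emph{Information and Computation}, 199, 2005.

\bibitem{May03}
R.~Mayr.
Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science}, 297, 2003.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

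\bibitem{PH09}
I.~Pratt-Hartmann.
Data-complexity of the two-variable fragment with counting quantifiers.
\emph{Information and Computation}, 207, 2009.

\bibitem{PH15}
I.~Pratt-Hartmann.
The two-variable fragment with counting and equivalence.
\emph{Mathematical Logic Quarterly}, 61(6), 2015.

\bibitem{Tob00}
S.~Tobies.
The complexity of reasoning with cardinality restrictions and nominals in
expressive description logics.
\emph{J.\ Artificial Intelligence Research}, 12, 2000.

\bibitem{TW01}
D.~Toman and G.~Weddell.
On attributes, roles, and dependencies in description logics and the
Ackermann case of the decision problem.
In \emph{Proc.\ Description Logics}, 2001.

\bibitem{TW05a}
D.~Toman and G.~Weddell.
On the interaction between inverse features and path-functional
dependencies in description logics. In \emph{Proc.\ IJCAI}, 2005.

\bibitem{TW05b}
D.~Toman and G.~Weddell.
On reasoning about structural equality in XML: a description logic
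approach. \emph{Theoretical Computer Science}, 336, 2005.

\bibitem{TW08}
D.~Toman and G.~Weddell.
On keys and functional dependencies as first-class citizens in description
logics. \emph{J.\ Automated Reasoning}, 40, 2008.

\bibitem{TW14}
D.~Toman and G.~Weddell.
Undecidability of finite model reasoning in \dld.
arXiv:1408.4468, 2014.

\end{thebibliography}

\end{document}
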